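\documentclass[10pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{Limits of fixed back-off rates for guaranteeing target throughputs in CSMA/CA networks without dummy packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a saturated CSMA/CA network with a chordal conflict graph, Van Houdt found explicit back-off rates that realize any achievable throughput vector $\vec\theta$. If empty nodes send dummy packets, these rates {\it guarantee} $\vec\theta$: the queues are stable for every arrival vector below $\vec\theta$. We ask how much of this guarantee remains when empty nodes stay silent. We work in the ideal model with Poisson arrivals, exponential transmission times of mean one and an exponential back-off, at a fixed rate, before every packet.

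We show that every achievable target can be guaranteed by some choice of rates if and only if the conflict graph is {\it trivially perfect}, and we give explicit local rates for these graphs. On a line of four nodes no rates guarantee a fair throughput above $\sqrt2/3$, whereas dummy packets allow anything below $1/2$.

We further determine, up to a logarithmic factor, the fraction of the capacity region that can be guaranteed on any given chordal graph. It lies between $1/\kappa$ and $O(\log\kappa/\kappa)$ for a simple graph parameter $\kappa$, which is at least two unless the graph is trivially perfect. Among chordal graphs with interference degree at most $\sigma$, the worst fraction is $\Theta(\log\sigma/\sigma)$, and this order is attained by a tree.
\end{abstract}

\section{Introduction}
Consider a set of nodes that use carrier-sense multiple access with collision avoidance (CSMA/CA) on a common channel. A node waits for a random back-off period before each packet, and this period only runs while no interfering node is transmitting. The {\it ideal} model \cite{boorstyn} describes such a network by a conflict graph $G$ and a vector $\vec\nu$ of back-off rates.

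The model is usually studied under saturation, meaning that no node ever runs out of packets. Each vector $\vec\theta$ in the capacity region $\Gamma$ is then the throughput vector of exactly one rate vector $\vec\nu(\vec\theta)$ \cite{jiang,target}. Van Houdt \cite{source} expressed $\vec\nu(\vec\theta)$ by an explicit local formula for every chordal graph, a class that includes trees and line networks.

As noted in \cite{source}, results on saturated networks carry over to buffered traffic if empty nodes transmit dummy packets. The target $\theta_i$ then acts as a guarantee, since one fixed setting carries any traffic that stays below the targets. Dummy packets cost energy, so one would like to drop them. There is reason to hope that this is harmless on chordal graphs. The formula of \cite{source} is increasing in $\vec\theta$, and therefore the mean-field analysis of buffered networks in \cite{meanfield} predicts no loss (see Section~\ref{sec:related}).

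The main objective of this paper is to determine how far the result of \cite{source} extends in this direction, where we allow {\it any} fixed back-off rates. Call an edge {\it crossing} if each endpoint has a further neighbor that is not adjacent to the other endpoint. Let $\sigma_i$ be the largest number of nodes among $i$ and its neighbors that can be active together, and set
\begin{align}\label{eq:kappa}
\kappa=\max_{(i,j)\text{ crossing}}\min(\sigma_i,\sigma_j),
\end{align}
with $\kappa=1$ if no edge is crossing. A graph has a crossing edge exactly when it has an induced path or cycle on four nodes. The graphs with $\kappa=1$ are thus the trivially perfect graphs \cite{golumbic}, a subclass of the chordal graphs.

Let $\eta(G)$ be the fraction of $\Gamma$ that can be guaranteed without dummy packets. For Poisson arrivals and exponential back-off and transmission times, we prove the following.
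\begin{itemize}
\item If $G$ is trivially perfect, every $\vec\theta\in\Gamma$ is guaranteed by explicit local rates. For every other graph, $\eta(G)\le 2\sqrt2/3$.
\item There is an absolute constant $C$ such that every chordal graph with $\kappa\ge2$ satisfies
\[ \frac1\kappa\le\eta(G)\le C\,\frac{\ln\kappa}{\kappa}. \]
\item Every chordal graph with $\max_i\sigma_i\le\sigma$, where $\sigma\ge2$, has $\eta(G)\ge\ln\sigma/(16\sigma)$. Some tree in this class has $\eta(G)\le(2+o(1))\ln\sigma/\sigma$.
\end{itemize}
Dropping dummy packets can therefore cost an unbounded factor on trees, whatever rates are used. The negative results concern one rate vector that must serve all arrival vectors below the target. They do not address rates tuned to a single, exactly known arrival vector.

Section~\ref{sec:model} defines the model. Section~\ref{sec:special} treats line networks and trees, and Section~\ref{sec:chordal} treats chordal graphs. Section~\ref{sec:beyond} gives explicit rates for general graphs and completes the classification. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover related work and conclusions.

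\section{Model description}\label{sec:model}
Let $G$ be an undirected graph on $\{1,\ldots,n\}$, let $\N_i$ be the set of neighbors of $i$ and let $\N_i^+=\N_i\cup\{i\}$. For a vector $\vec x$ and a set $S$ of nodes we write $x_S=\sum_{i\in S}x_i$. Let $\Omega\subseteq\{0,1\}^n$ hold the indicator vectors of the independent sets of $G$. The capacity region $\Gamma$ is the set of convex combinations of $\Omega$ in which all weights are positive. The interference degree of $G$ is $\max_i\sigma_i$.

The state of the network is $(\vec Q,\vec z)$. Here $\vec z\in\Omega$ marks the active nodes, and $Q_i$ counts the packets waiting at node $i$, excluding one in transmission. Node $i$ is {\it eligible} if $Q_i>0$ and $z_{\N_i^+}=0$. It is driven by three Poisson processes, and all $3n$ processes are independent:
\begin{itemize}
\item {\it arrivals}, at rate $\lambda_i$, which increase $Q_i$ by one;
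\item {\it ticks}, at rate $\nu_i>0$; if $i$ is eligible at a tick, it {\it starts}, that is, $z_i$ becomes $1$ and $Q_i$ decreases by one;
\item {\it completion points}, at rate $1$, which set $z_i$ to $0$.
\end{itemize}
For positive $\vec\lambda$ this is an irreducible Markov chain. We call it stable if it is positive recurrent.

We say that $\vec\nu$ {\it guarantees} a positive vector $\vec\theta$ if the network is stable whenever $0<\lambda_i<\theta_i$ for all $i$. The number $\eta(G)$ is the supremum of the $\rho\in(0,1]$ such that each $\vec\theta\in\rho\Gamma$ is guaranteed by some $\vec\nu$. The rates may depend on $G$ and $\vec\theta$ in any way.

It is convenient to allow $Q_i=\infty$, with $\infty\pm1=\infty$. A {\it stationary regime} for $\vec\lambda\ge\vec0$ is a stationary version of this extended chain with $\Pp(z_i=1)=\lambda_i$ for all $i$. In a stationary regime the probability flows into and out of any set of states are equal. In particular, node $i$ starts at mean rate $\lambda_i$, so that
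\begin{align}\label{eq:minrate}
\lambda_i\le\nu_i(1-\lambda_i).
\end{align}
A node with $\lambda_i=0$ is almost surely never active, and we call it {\it silent}. The next two routine lemmas are proven in Appendix~\ref{apx:tools}.

\begin{lemma}\label{lem:regime}
If $\vec\nu$ guarantees $\vec\theta$, then a stationary regime exists for every $\vec\lambda$ with $\vec0\le\vec\lambda\le\vec\theta$.
\end{lemma}

Let $D_j(T)$ be the number of starts of node $j$ in $[0,T]$. For a given initial state, write $s_j=\E D_j(T)/T$.

\begin{lemma}\label{lem:drift}
Let $\vec\lambda$ be positive, let $B$ be a symmetric matrix with nonnegative entries, and let $T,\epsilon>0$. Assume that
\[ \sum_j B_{ij}(s_j-\lambda_j)\ge\epsilon \]
for every $i$ and every initial state with $Q_i=\infty$. Then the network is stable.
\end{lemma}

\section{Some special cases}\label{sec:special}
All our negative results have the same cause. A node whose neighbors can transmit in parallel seldom finds them all idle, so it must send many packets each time it does. A neighbor with a back-off rate at least as large cuts such a run short. On a crossing edge both endpoints need long runs, and one of them must have the smaller rate.

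\subsection{Line networks}
\begin{lemma}\label{lem:run}
Consider a stationary regime in which all nodes outside $\N_b^+$ are silent, and let $c\in\N_b$. Put $R=\Pp(z_{\N_b}=1)$ and $p=\Pp(z_b=1,Q_c=0)$. Then
\begin{align}\label{eq:run}
(1+\lambda_c)p\ge\lambda_b-\frac{\nu_b}{\nu_c}\min(\lambda_c,R),
\qquad \lambda_c\,p\le R.
\end{align}
In particular, if $\nu_b\le\nu_c$ and $\lambda_b=\lambda_c=\alpha$, then
\begin{align}\label{eq:run2}
\alpha^2\le(1+2\alpha)R.
\end{align}
\end{lemma}
\begin{proof}
The count $z_{\N_b}$ falls from $1$ to $0$ at mean rate $R$, so it rises from $0$ to $1$ at the same mean rate. In a state with $\vec z=\vec0$ and $Q_c>0$, node $c$ starts at rate $\nu_c$. Hence
\[ \nu_c\,\Pp(\vec z=\vec0,\,Q_c>0)\le\min(\lambda_c,R). \]
Node $b$ only starts when $\vec z=\vec0$. Its starts with $Q_c>0$ therefore have mean rate at most $(\nu_b/\nu_c)\min(\lambda_c,R)$. Its other starts enter the set $\{z_b=1,Q_c=0\}$, whose outflow is $(1+\lambda_c)p$. This gives the first inequality.

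The set $\{z_{\N_b}=0,Q_c=0\}$ has probability at least $p$ and is left at every arrival to $c$. As $Q_c$ only decreases when $c$ starts, the set can only be entered when $z_{\N_b}$ falls to $0$. This gives the second inequality. Eliminating $p$ yields \eqref{eq:run2}.
\end{proof}

\begin{theorem}\label{th:line}
Let $(b,c)$ be a crossing edge of any graph $G$, with $a\in\N_b\setminus\N_c^+$ and $a'\in\N_c\setminus\N_b^+$. If some $\vec\nu$ guarantees a target that is at least $\gamma>0$ at $a,b,c$ and $a'$, then $\gamma\le\sqrt2/3$. Consequently, $\eta(G)\le2\sqrt2/3$.
\end{theorem}
\begin{proof}
By symmetry assume $\nu_b\le\nu_c$. Use Lemma~\ref{lem:regime} with arrival rate $\gamma$ at $a,b,c$ and all other nodes silent. If exactly one of $a$ and $c$ is active, then $b$ and the other one are both idle. Each of the pairs $\{a,b\}$ and $\{b,c\}$ is idle with probability $1-2\gamma$, so $R\le2(1-2\gamma)$. Now \eqref{eq:run2} gives $\gamma^2\le2(1-4\gamma^2)$, that is, $9\gamma^2\le2$.

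The sets $\{a,c\}$ and $\{b,a'\}$ are independent. Thus $\rho\Gamma$ contains vectors that are arbitrarily close to $\rho/2$ at the four nodes, which proves the second claim.
\end{proof}

\noindent{\bf Remarks.}

1) On a line of four nodes, the rates of \cite{source} with dummy packets guarantee every fair throughput below $1/2$. Without them no rates go beyond $\sqrt2/3\approx0.471$.

2) A line network with interference range $\beta\ge1$ and $n\ge\beta+3$ nodes has the crossing edge $(2,\beta+2)$, and $\kappa=2$. Theorem~\ref{th:line} and Theorem~\ref{th:rates} below give $1/2\le\eta(G)<0.943$.

\subsection{Acyclic conflict graphs}
Define
\begin{align*}
f_d(\gamma)&=(1-\gamma)^d+d\gamma(1-\gamma)^{d-1}\\
&\le(1+d\gamma)e^{-(d-1)\gamma},
\end{align*}
the probability of at most one success in $d$ independent trials with success probability $\gamma$. The next lemma holds for all back-off rates. It is proven by a coupling in Appendix~\ref{apx:leaves}.

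\begin{lemma}\label{lem:leaves}
Consider a stationary regime and an independent set $J$ of $d$ nodes, each with arrival rate $\gamma>0$. Assume that all nodes of $J$ have the same set $F$ of non-silent neighbors. Then
\[ \Pp(z_F=0,\ z_J\le1)\le f_d(\gamma). \]
\end{lemma}

\begin{theorem}\label{th:tree}
Let $G$ be a tree with an edge $(b,c)$, and let $J_b\subseteq\N_b\setminus\{c\}$ and $J_c\subseteq\N_c\setminus\{b\}$ both have $d\ge1$ nodes. If some $\vec\nu$ guarantees a target that is at least $\alpha>0$ at $b$ and $c$ and at least $\gamma>0$ on $J_b\cup J_c$, then
\begin{align}\label{eq:tree}
\alpha^2\le(1+2\alpha)f_d(\gamma).
\end{align}
Consequently, trees satisfy $\eta(G)\le(2+o(1))\ln\kappa/\kappa$ as $\kappa\to\infty$.
\end{theorem}
\begin{proof}
Assume $\nu_b\le\nu_c$. Take arrival rate $\alpha$ at $b$ and $c$, rate $\gamma$ on $J_b$, and let the other nodes be silent. Lemma~\ref{lem:leaves} with $F=\{b\}$ gives $R\le f_d(\gamma)$, so \eqref{eq:tree} follows from \eqref{eq:run2}.

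For the second claim take $d=\kappa-1$, $\alpha=1/d$ and $\gamma=(2\ln d+2\ln\ln d)/(d-1)$. Then $f_d(\gamma)=O(1/(d^2\ln d))$, and \eqref{eq:tree} fails for large $d$. The sets $J_b\cup J_c$, $\{b\}$ and $\{c\}$ are independent, so $\rho\Gamma$ contains such a target whenever $\rho>\gamma+2\alpha$.
\end{proof}

For instance, consider the {\it double star} formed by two adjacent nodes with $d=100$ leaves each. At $\alpha=\gamma=0.075$ the left side of \eqref{eq:tree} exceeds $0.0056$ and the right side is below $0.0044$. No rates guarantee a fair throughput of $0.075$, although dummy packets allow anything below $1/2$.

\section{Chordal conflict graphs}\label{sec:chordal}
\subsection{A bound for all back-off rates}
In a chordal graph, almost all neighbors of $b$ may also be adjacent to $c$. They remain blocked when $c$ interrupts $b$, so the argument for trees no longer applies. We show that a single neighbor $a$ of $b$ that is not adjacent to $c$ is enough. It can start during the interruption and keep $b$ blocked after $c$ has emptied its buffer, which releases all the other neighbors.

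\begin{lemma}\label{lem:leak}
There is an absolute constant $C_0$ with the following property. Let $a,b,c$ be distinct nodes and let $J$ be a set of $d\ge1$ further nodes such that
\begin{itemize}
\item $b$ is adjacent to $a$, to $c$ and to all of $J$;
\item $J\cup\{a\}$ is independent and $a$ is not adjacent to $c$;
\item $c$ is adjacent either to all or to none of $J$.
\end{itemize}
If $\vec\nu$ guarantees a target that is at least $\gamma>0$ at all these nodes, and $r=\max(1,\nu_b/\nu_c)$, then
\begin{align}\label{eq:leak}
\gamma^5\le C_0\,r^2f_d(\gamma).
\end{align}
\end{lemma}
\begin{proof}
Take a stationary regime with arrival rate $\gamma$ on $J\cup\{a,b\}$, with $\lambda_c=\gamma/(2r)$, and with the other nodes silent. By \eqref{eq:minrate} we have $\gamma<1$ and $\nu_a,\nu_b\ge\gamma$. By \eqref{eq:run},
\begin{align}\label{eq:init}
\Pp(z_b=1,Q_c=0)\ge\frac{\gamma-r\lambda_c}{1+\lambda_c}\ge\frac{\gamma}{3}.
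\end{align}
Let $\mathcal E$ be the event that the driving processes behave as follows after time $0$:
\begin{enumerate}
\item node $c$ has one arrival in $(0,1]$ and none in $(1,4]$;
\item node $a$ has at least one arrival in $(0,1]$;
\item the first completion point $\tau$ of $b$ lies in $(1,2]$, that of $c$ lies in $(3,4]$, and that of $a$ comes after time $4$;
\item the first tick of $b$ or $c$ after $\tau$ belongs to $c$ and lies in $(\tau,\tau+1]$;
\item node $a$ has a tick in $(\tau,\tau+1]$.
\end{enumerate}
Item 1 has probability $\lambda_ce^{-4\lambda_c}$, and item 3 has a fixed positive probability. Given $\tau$, items 2 and 5 each have probability at least $1-e^{-\gamma}$, and item 4 has probability at least $(1-e^{-\gamma})/(2r)$. The items use different processes. Hence $\Pp(\mathcal E)\ge c_0\gamma^4/r^2$ for an absolute constant $c_0>0$, and $\mathcal E$ is independent of the state at time $0$.

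Suppose that $z_b=1$ and $Q_c=0$ at time $0$, that $\mathcal E$ holds, and that no node of $J$ starts in $[0,4]$. Node $b$ finishes at time $\tau$. Node $c$ starts its only packet before $b$ ticks again, and it stays active beyond time $3\ge\tau+1$. Thus $b$ is idle on $(\tau,\tau+1]$, so $a$ starts in this interval and blocks $b$ until time $4$. Node $c$ finishes in $(3,4]$ and has no other packet. At time $4$, both $b$ and $c$ are therefore idle.

Let $F$ be the set of non-silent neighbors of the nodes in $J$, which is $\{b\}$ or $\{b,c\}$. We have shown that, with probability at least $c_0\gamma^5/(3r^2)$, either $z_J$ jumps from $0$ to $1$ during $[0,4]$, or $z_F=z_J=0$ at time $4$. These jumps have the same mean rate as those from $1$ to $0$, namely $\Pp(z_J=1)$. As $z_J=1$ implies $z_F=0$, Lemma~\ref{lem:leaves} gives
\[ \frac{c_0\gamma^5}{3r^2}\le4\,\Pp(z_J=1)+\Pp(z_F=z_J=0)\le4f_d(\gamma). \qedhere \]
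\end{proof}

For $\gamma_d=6\ln d/d$ we have $f_d(\gamma_d)=O(d^{-6}\ln d)$. Hence there is an absolute constant $d_0$ such that \eqref{eq:leak} fails whenever $d\ge d_0$, $r\le2$ and $\gamma=\gamma_d$.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that every chordal graph with $\kappa\ge2$ satisfies $\eta(G)\le C\ln\kappa/\kappa$.
\end{theorem}
\begin{proof}
Let $d=\lceil(\kappa-2)/2\rceil$. Since $\eta(G)\le1$, we may assume $d\ge d_0$. Let $(b,c)$ be a crossing edge with $\sigma_b,\sigma_c\ge\kappa$.

We first find an independent set $I_b\subseteq\N_b\setminus\{c\}$ of at least $\kappa-1$ nodes that contains a node $a$ not adjacent to $c$. Take an independent set $I\subseteq\N_b$ of size $\kappa$. If $I\not\subseteq\N_c^+$, let $I_b=I\setminus\{c\}$. Otherwise $c\notin I$, as $|I|\ge2$, and we pick $a\in\N_b\setminus\N_c^+$. Two neighbors of $a$ in $I$ would form a chordless cycle with $a$ and $c$. So $a$ has at most one neighbor in $I$, and we let $I_b=(I\setminus\N_a)\cup\{a\}$. Define $I_c$ in the same way, with $b$ and $c$ interchanged.

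The sets $I_b$, $I_c$, $\{b\}$ and $\{c\}$ are independent. For $\rho>4\gamma_d$, some $\vec\theta\in\rho\Gamma$ is therefore at least $\gamma_d$ on their union. Suppose that $\vec\nu$ guarantees $\vec\theta$, and assume $\nu_b\le\nu_c$ by symmetry. The set $I_b\setminus\{a\}$ contains $d$ nodes that are all adjacent to $c$ or all non-adjacent to $c$. With these nodes as $J$, Lemma~\ref{lem:leak} applies with $r=1$, which contradicts $d\ge d_0$. Hence $\eta(G)\le4\gamma_d$.
\end{proof}

\subsection{Proportional back-off rates}
We now show that the logarithm in Theorems~\ref{th:tree} and~\ref{th:upper} cannot be removed. Let $\rho$ be an upper bound on $\theta_K$ over all cliques $K$, and set
\begin{align}\label{eq:prop}
\nu_i=\frac{\theta_i}{10\rho},
\end{align}
for $i=1,\ldots,n$, so that $\nu_K\le1/10$ for every clique. The key step is a bound on the service of a backlogged node that holds for all queue lengths elsewhere.

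\begin{lemma}\label{lem:window}
Let $G$ be chordal and assume $\nu_K\le1/10$ for every clique $K$. Let $U=\N_i^+$ and consider an initial state with $Q_i=\infty$ and $m$ active nodes in $U$. Then
\[ \E D_i(2)\ge0.9\,\nu_i\exp\big(-0.7m-2\,\E D_U(2)\big). \]
\end{lemma}
\begin{proof}
The graph induced by $U$ is chordal, so it has a perfect elimination ordering. That is, if $\M_u$ holds the neighbors of $u$ in $U$ that come after $u$, then $\M_u^+=\M_u\cup\{u\}$ is a clique.

The {\it muted} network has the same initial state and driving processes as the real one, but ignores all ticks of nodes in $U$. For $u\in U$, let $\Lambda_u\le2\nu_u$ be $\nu_u$ times the amount of time in $[0,2]$ during which $u$ is eligible in the muted network. Call $u$ a {\it candidate} if it ticks at such a time. Given all processes other than the ticks in $U$, the nodes of $U$ are candidates independently, with probabilities $1-e^{-\Lambda_u}$.

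{\it Step 1: locality.} The neighbors in $U$ of a connected component of $G-U$ form a clique. Indeed, $i$ is not among them. If two of them were non-adjacent, a shortest path between them through the component would form a chordless cycle with $i$.

Let $X_u$ consist of $\N_u^+\cap U$ and the components of $G-U$ adjacent to $u$. Then $X_u$ contains $\N_u^+$ and all neighbors of these components. As long as no node of $\N_u^+\cap U$ starts, the state on $X_u$ is thus determined by its initial value and the driving processes of $X_u$, and it is the same in both networks. In particular, $\Lambda_u$ depends only on the processes of $X_u$.

{\it Step 2: counting candidates.} Call a candidate $u$ {\it good} if no node of $\M_u$ ticks in $[0,2]$. Good nodes are pairwise non-adjacent, because every candidate ticks. If $u$ is good, Step 1 shows that some $w\in\N_u^+\cap U$ starts in the real network during $[0,2]$. As $w\notin\M_u$, we have $u\in\M_w^+$. This clique contains at most one good node, so there are at most $D_U(2)$ good nodes. Using $1-e^{-x}\ge xe^{-x}$,
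\[ \Pp(u\text{ is good})=e^{-2\nu_{\M_u}}\,\E(1-e^{-\Lambda_u})\ge e^{-0.2}\,\E\Lambda_u. \]
Summing over $u$ gives $\E\Lambda_U\le e^{0.2}\,\E D_U(2)$.

{\it Step 3: the initial transmissions.} Let $I$ be the set of the $m$ nodes of $U$ that are active at time $0$. Let $\mathcal A$ be the event that each has a completion point in $[0,1]$. Then $\Pp(\mathcal A)=q^m$, with $q=1-e^{-1}$.

The nodes in $\bigcup_{w\in I}\M_w^+$ contribute at most $0.2m$ to $\Lambda_U$. For any other $u\in U$, the independent set $I\cap\N_u^+$ lies in the clique $\M_u$ and so has at most one element. By Step 1, $\E[\Lambda_u\mid\mathcal A]\le\E\Lambda_u/q$ for these nodes. As $e^{0.2}/q<2$,
\[ \E[\Lambda_U\mid\mathcal A]\le0.2m+2\,\E D_U(2). \]

{\it Step 4: a start of node $i$.} Suppose that $\mathcal A$ holds, that no node of $\N_i$ is a candidate, and that $i$ ticks in $(1,2]$. The two networks agree until the first start in $U$, and $i$ is eligible in the muted network after time $1$. Hence $i$ starts in $[0,2]$. By Jensen's inequality,
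\[ \E D_i(2)\ge(1-e^{-\nu_i})\,q^m\exp(-\E[\Lambda_U\mid\mathcal A]). \]
The lemma follows from $1-e^{-\nu_i}\ge0.9\nu_i$ and $q\ge e^{-0.5}$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $G$ be chordal and let $\vec\theta$ be positive, with $\theta_K\le\rho$ for all cliques $K$ and $\theta_{\N_i^+}\le\ell$ for all $i$. If $25\rho e^{6\ell}\le1$, then the rates \eqref{eq:prop} guarantee $\vec\theta$. Consequently, if $\sigma\ge2$ and $\sigma_i\le\sigma$ for all $i$, then
\[ \eta(G)\ge\frac{\ln\sigma}{16\,\sigma}. \]
\end{theorem}
\begin{proof}
Let $0<\lambda_j<\theta_j$ for all $j$. Fix $i$ and an initial state with $Q_i=\infty$, and write $U=\N_i^+$. Put $M=10n$ and $T=2M$. Let $m_k$ be the expected number of active nodes in $U$ at time $2k$. Then $m_{k+1}$ is at most $e^{-2}m_k$ plus the expected number of starts in $U$ during $(2k,2k+2]$. Therefore
\[ 0.7\sum_{k=0}^{M-1}m_k\le0.7\,\frac{n+Ts_U}{1-e^{-2}}\le n+Ts_U. \]
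Applying Lemma~\ref{lem:window} to each of the $M$ windows and using Jensen's inequality, we find
\[ 2s_i\ge0.9\,\nu_i\exp\Big(-\frac{n+3Ts_U}{M}\Big)\ge0.8\,\nu_ie^{-6s_U}. \]
By \eqref{eq:prop} and the assumption on $\rho$,
\[ \frac{s_i}{\theta_i}\ge\frac{e^{-6s_U}}{25\rho}\ge e^{6(\ell-s_U)}\ge1+6(\ell-s_U). \]
Since $\lambda_U\le\ell$, this gives
\[ \frac{s_i-\lambda_i}{\theta_i}+6(s_U-\lambda_U)\ge1-\frac{\lambda_i}{\theta_i}>0. \]
Lemma~\ref{lem:drift} applies with $B_{ij}=1[i=j]/\theta_i+6\cdot1[j\in\N_i^+]$.

For $\vec\theta\in\rho\Gamma$ we may take $\ell=\sigma\rho$. With $\rho=\ln\sigma/(16\sigma)$ we get $25\rho e^{6\ell}=\frac{25}{16}\sigma^{-5/8}\ln\sigma\le\frac{5}{2e}<1$.
\end{proof}

\noindent{\bf Remarks.}

1) The double star with $\sigma-1$ leaves on each side has $\kappa=\max_i\sigma_i=\sigma$. By Theorems~\ref{th:tree} and~\ref{th:lower}, the infimum of $\eta(G)$ over chordal graphs with interference degree at most $\sigma$ is $\Theta(\ln\sigma/\sigma)$.

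2) More generally, Theorems~\ref{th:upper} and~\ref{th:lower} determine $\eta(G)$ up to a constant factor for chordal graphs whose interference degree is $O(\kappa)$. The cliques may be arbitrarily large.

\section{Beyond chordal graphs}\label{sec:beyond}
In this section $G$ is arbitrary. We show that heavily loaded neighborhoods only matter if they occur at both ends of a crossing edge.

Let $\vec\theta\in\Gamma$. Let $H$ be a set of nodes that contains every $i$ with $\theta_{\N_i^+}\ge1$, and assume that no crossing edge has both ends in $H$. Define
\[ U_i=\begin{cases}
\{j\in H\mid\N_j^+\supseteq\N_i^+\}&\text{if }i\in H,\\
\N_i^+&\text{if }i\notin H.
\end{cases}\]
For $i\in H$, the set $U_i$ is a clique that contains $i$. Thus $\theta_{U_i}<1$ in both cases. Let $\mathcal P_i$ be any partition of $\N_i^+\setminus U_i$ into cliques, and set
\begin{align}\label{eq:rates}
\nu_i=\frac{\theta_i}{1-\theta_{U_i}}\,W_i,\qquad
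W_i=\prod_{K\in\mathcal P_i}(1+\nu_K).
\end{align}
Give node $i$ the {\it level} $k_i=|\N_i^+|$ if $i\in H$, and $k_i=0$ otherwise. As $H$ spans no crossing edge, all nodes of $\N_i^+\setminus U_i$ have a level below $k_i$. Hence \eqref{eq:rates} defines the rates level by level.

\begin{theorem}\label{th:rates}
For $\vec\theta$ and $H$ as above, the rates \eqref{eq:rates} guarantee $\vec\theta$. Consequently, every graph satisfies $\eta(G)\ge1/\kappa$.
\end{theorem}
\begin{proof}
We first show that, uniformly in the initial state and in $T$,
\begin{align}\label{eq:idle}
\int_0^T\!\Pp(z_{\N_i^+}=0)\,dt\ge\frac1{W_i}\int_0^T\!\Pp(z_{U_i}=0)\,dt-O(1).
\end{align}
For $i\notin H$ this is trivial. For $i\in H$, consider a chain $Y$ on $\{0,1\}^{\mathcal P_i}$ with independent coordinates. Coordinate $K$ moves from $0$ to $1$ at rate $\nu_K$ and back at rate $1$. The zero vector has stationary probability $1/W_i$. The function
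\[ h(y)=\int_0^\infty\big(\Pp_y(Y(t)=0)-1/W_i\big)\,dt \]
is bounded. It is non-increasing in $y$, since each coordinate is more likely to be $0$ at time $t$ if it starts from $0$. The generator of $Y$ maps $h$ to $1/W_i-1[y=0]$.

Now evaluate $h$ at $y=(z_K)_{K\in\mathcal P_i}$ in the network. If a node of $U_i$ is active, it blocks all of $\N_i^+$, so $y$ is zero and cannot change. If $z_{U_i}=0$, coordinate $K$ moves from $1$ to $0$ at rate $1$, and from $0$ to $1$ at a rate of at most $\nu_K$. As $h$ is non-increasing, its drift is at least
\[ 1[z_{U_i}=0]\,\big(1/W_i-1[y=0]\big). \]
Integrating over $[0,T]$ proves \eqref{eq:idle}.

Suppose that $Q_i=\infty$. The left side of \eqref{eq:idle} then equals $Ts_i/\nu_i$. The expected active time of a node $j$ equals its expected number of completed transmissions, which is at most $Ts_j+1$. With $v_i=W_i/\nu_i=(1-\theta_{U_i})/\theta_i$, the union bound gives
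\[ v_is_i+s_{U_i}\ge1-O(1/T). \]
Let $0<\lambda_j<\theta_j$ for all $j$. As $v_i\theta_i+\theta_{U_i}=1$, there is an $\epsilon\in(0,1)$ such that, for all large $T$, all $i$ and all initial states with $Q_i=\infty$,
\begin{align}\label{eq:row}
v_i(s_i-\lambda_i)+s_{U_i}-\lambda_{U_i}\ge\epsilon.
\end{align}

It remains to make these inequalities symmetric. If $j\in U_i$, then $k_j\ge k_i$, and equality implies $i\in U_j$. Put $w=2n/\epsilon$ and
\[ B_{ij}=w^{\min(k_i,k_j)}\big(v_i1[i=j]+1[j\in U_i\text{ or }i\in U_j]\big). \]
Row $i$ of $B$ consists of $w^{k_i}$ times the coefficients in \eqref{eq:row}, together with entries of size at most $w^{k_i-1}$ at nodes of a lower level. Since $s_j-\lambda_j\ge-1$,
\[ \sum_jB_{ij}(s_j-\lambda_j)\ge w^{k_i}\epsilon-nw^{k_i-1}\ge\epsilon/2. \]
Stability follows from Lemma~\ref{lem:drift}.

Finally, let $\vec\theta\in\kappa^{-1}\Gamma\subseteq\Gamma$. Then $\theta_{\N_i^+}<\sigma_i/\kappa$ for all $i$. By \eqref{eq:kappa}, the set $H=\{i\mid\sigma_i>\kappa\}$ has the required properties.
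\end{proof}

\begin{corollary}\label{cor:class}
Every $\vec\theta\in\Gamma$ is guaranteed by some vector of back-off rates if and only if $G$ is trivially perfect. In that case node $i$ can compute its rate from the subgraph induced by $\N_i^+$ and the targets of the nodes in $\N_i^+$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{th:line}. If there is no crossing edge, apply Theorem~\ref{th:rates} with $H=\{1,\ldots,n\}$ and with partitions into singletons. Then $U_i$ consists of the nodes of $\N_i^+$ that are adjacent to all others in $\N_i^+$. Every $j\in\N_i^+\setminus U_i$ has $\N_j^+\subset\N_i^+$, so the recursion \eqref{eq:rates} for $\nu_i$ never leaves $\N_i^+$.
\end{proof}

\noindent{\bf Remarks.}

1) On some graphs the rates of \cite{source} need no change. Let $G$ consist of a clique $K_0$ joined to $m\ge2$ disjoint cliques $K_1,\ldots,K_m$ that have no edges between them. Take all nodes in $H$ and $\mathcal P_i=\{K_1,\ldots,K_m\}$ for $i\in K_0$. Then \eqref{eq:rates} gives $\nu_i=\theta_i/(1-\theta_{K_0\cup K_t})$ for $i\in K_t$ with $t\ge1$, and
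\[ \nu_i=\theta_i\,\frac{(1-\theta_{K_0})^{m-1}}{\prod_{t=1}^m(1-\theta_{K_0\cup K_t})} \]
for $i\in K_0$. This is the formula of \cite{source}, which is thus valid without dummy packets on these graphs, and in particular on stars.

2) On other trivially perfect graphs the rates must change. Take the graph on $J\cup\{a,b,c\}$ in Lemma~\ref{lem:leak}, with $c$ adjacent to all of $J$. It has no crossing edge. For a fair target $\gamma<1/3$ the formula of \cite{source} reads
\[ \nu_c=\gamma\,\frac{(1-2\gamma)^{d-1}}{(1-3\gamma)^d},\qquad
\nu_b=\nu_c\,\frac{1-\gamma}{1-2\gamma}<2\nu_c. \]
For $d\ge d_0$ these rates do not even guarantee a fair throughput of $6\ln d/d$, whereas \eqref{eq:rates} guarantees $\gamma$. In fact, for fixed $\gamma$, inequality \eqref{eq:leak} shows that any rates that guarantee $\gamma$ have a ratio $\nu_b/\nu_c$ that is exponentially large in $d$.

\section{Related work}\label{sec:related}
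The product form of the saturated model goes back to \cite{boorstyn}. Its capacity region and the invertibility of the throughput map were established in \cite{jiang,target}. Explicit rates were found for trees in \cite{yun} and for chordal graphs in \cite{source}, and were later rederived from clique-based free energy approximations in \cite{free,swamy}. These formulas all concern saturated nodes.

The closest earlier work is that of van de Ven, Borst, van Leeuwaarden and Prouti\`ere \cite{stability}, who studied the buffered model used here. They found the stability condition for complete conflict graphs, whose sufficiency is the case of Theorem~\ref{th:rates} with a single clique. They also showed that on other graphs, arrival rates below the saturation throughputs need not give stability. Bonald and Feuillet \cite{bonald} showed in a flow-level model that standard CSMA loses capacity on a line of three links. Shneer and Stolyar \cite{shneer} gave stability conditions for a slotted protocol on lines and circles, and Ghaderi, Borst and Whiting \cite{ghaderi} exhibited instability under aggressive queue-based rules. The negative results among these concern particular rates or rules. Theorems~\ref{th:line}--\ref{th:upper} apply to all fixed rate vectors.

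A product-form treatment of unsaturated networks was proposed in \cite{laufer} and shown in \cite{buffer} not to be exact in general. It becomes exact in a many-sources limit: by \cite[Theorem 3.2]{meanfield}, the mean-field equations have a unique fixed point with finite queues if $\vec\lambda\in\Gamma$ and $\vec\nu(\vec\lambda)<\vec\nu$. In the elimination-ordering form of the formula of \cite{source}, $\nu_i(\vec\theta)$ is $\theta_i$ times factors of the form $1/(1-\theta_K)$ or $(1-\theta_{K\setminus\{j\}})/(1-\theta_K)$, for cliques $K$. These factors are non-decreasing in $\vec\theta$. On a chordal graph, $\vec\nu=\vec\nu(\vec\theta)$ therefore meets the mean-field condition for every positive $\vec\lambda<\vec\theta$. Theorem~\ref{th:tree} shows that, with one queue per node, this condition can be too optimistic by an unbounded factor.

The interference degree, the guarantee $1/\sigma$ and the quadratic Lyapunov function behind Lemma~\ref{lem:drift} come from the analysis of maximal scheduling \cite{chaporkar,wu}. Our treatment of the nodes outside $H$ in Theorem~\ref{th:rates} is a CSMA version of that argument. The use of a perfect elimination ordering in Lemma~\ref{lem:window} was suggested by \cite{source}. Finally, slotted greedy scheduling based on queue lengths achieves the whole capacity region of a chordal graph \cite{zussman}, in contrast with the fixed-rate scheme studied here.

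\section{Conclusions}\label{sec:conclusion}
We studied which target throughputs fixed back-off rates can guarantee in the ideal CSMA/CA model with Poisson traffic and no dummy packets. The whole capacity region can be guaranteed exactly on the trivially perfect graphs, where explicit local rates suffice. On every other chordal graph the guaranteed fraction lies between $1/\kappa$ and $O(\ln\kappa/\kappa)$. Its worst value over chordal graphs with interference degree at most $\sigma$ is of order $\ln\sigma/\sigma$.

We did not close the logarithmic gap for chordal graphs whose interference degree is much larger than $\kappa$. We also leave open whether every single arrival vector in $\Gamma$ can be stabilized by rates tuned to that vector alone.

\begin{thebibliography}{99}
\bibitem{boorstyn} R.~Boorstyn, A.~Kershenbaum, B.~Maglaris and V.~Sahin, ``Throughput analysis in multihop CSMA packet radio networks,'' {\it IEEE Trans. Commun.}, vol.~35, 1987.
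\bibitem{jiang} L.~Jiang and J.~Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' {\it IEEE/ACM Trans. Netw.}, vol.~18, 2010.
\bibitem{target} P.~van de Ven, A.~Janssen, J.~van Leeuwaarden and S.~Borst, ``Achieving target throughputs in random-access networks,'' {\it Perform. Eval.}, vol.~68, 2011.
\bibitem{source} B.~Van Houdt, ``Explicit back-off rates for achieving target throughputs in CSMA/CA networks,'' arXiv:1602.08290.
\bibitem{meanfield} F.~Cecchi, S.~Borst, J.~van Leeuwaarden and P.~Whiting, ``Mean-field limits for large-scale random-access networks,'' arXiv:1611.09723.
\bibitem{golumbic} M.~Golumbic, ``Trivially perfect graphs,'' {\it Discrete Math.}, vol.~24, 1978.
\bibitem{yun} S.-Y.~Yun, J.~Shin and Y.~Yi, ``CSMA using the Bethe approximation: scheduling and utility maximization,'' arXiv:1306.1076.
\bibitem{free} B.~Van Houdt, ``Free energy approximations for CSMA networks,'' arXiv:1703.10500.
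\bibitem{swamy} P.~S.~Swamy, V.~P.~K.~Bellam, R.~K.~Ganti and K.~Jagannathan, ``Efficient CSMA using regional free energy approximations,'' arXiv:1702.06772.
\bibitem{stability} P.~van de Ven, S.~Borst, J.~van Leeuwaarden and A.~Prouti\`ere, ``Insensitivity and stability of random-access networks,'' {\it Perform. Eval.}, vol.~67, pp.~1230--1242, 2010.
\bibitem{bonald} T.~Bonald and M.~Feuillet, ``On the stability of flow-aware CSMA,'' arXiv:1003.5068.
\bibitem{shneer} S.~Shneer and A.~Stolyar, ``Stability conditions for a discrete-time decentralised medium access algorithm,'' arXiv:1707.01548.
\bibitem{ghaderi} J.~Ghaderi, S.~Borst and P.~Whiting, ``Queue-based random-access algorithms: fluid limits and stability issues,'' {\it Stoch. Syst.}, vol.~4, pp.~81--156, 2014.
\bibitem{laufer} R.~Laufer and L.~Kleinrock, ``On the capacity of wireless CSMA/CA multihop networks,'' in {\it Proc. IEEE INFOCOM}, 2013.
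\bibitem{buffer} F.~Cecchi, S.~Borst and J.~van Leeuwaarden, ``Throughput of CSMA networks with buffer dynamics,'' {\it Perform. Eval.}, vol.~79, 2014.
\bibitem{chaporkar} P.~Chaporkar, K.~Kar, X.~Luo and S.~Sarkar, ``Throughput and fairness guarantees through maximal scheduling in wireless networks,'' {\it IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{wu} X.~Wu, R.~Srikant and J.~Perkins, ``Scheduling efficiency of distributed greedy scheduling algorithms in wireless networks,'' {\it IEEE Trans. Mobile Comput.}, vol.~6, 2007.
\bibitem{zussman} G.~Zussman, A.~Brzezinski and E.~Modiano, ``Multihop local pooling for distributed throughput maximization in wireless networks,'' in {\it Proc. IEEE INFOCOM}, 2008.
\end{thebibliography}

\appendices

\section{Proofs of Lemmas~\ref{lem:regime} and~\ref{lem:drift}}\label{apx:tools}
\begin{proof}[Proof of Lemma~\ref{lem:regime}]
The extended state space $\{0,1,\ldots,\infty\}^n\times\Omega$ is compact. The jumps and their rates are continuous in the state. The generator $\mathcal L_{\vec\lambda}$ is therefore a bounded operator on the continuous functions, and it depends continuously on $\vec\lambda$ in norm.

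Choose positive vectors $\vec\lambda^{(k)}$, strictly below $\vec\theta$, that converge to $\vec\lambda$. The corresponding stationary distributions satisfy $\pi_k(z_i=1)=\lambda_i^{(k)}$, because departure and arrival rates agree in a stable network. A subsequence converges weakly to some $\pi$. Then $\pi(z_i=1)=\lambda_i$, and $\int\mathcal L_{\vec\lambda}g\,d\pi=0$ for every continuous $g$. Hence $\pi$ is stationary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Replacing an initial value $Q_i\ge q_0$ by $\infty$ changes no start in $[0,T]$, unless $i$ ticks at least $q_0$ times. Also, $D_j(T)$ is at most the number of ticks of $j$. For $q_0$ large enough, the assumed inequality therefore holds with $\epsilon/2$ in all states with $Q_i\ge q_0$.

Let $V(\vec Q)=\sum_{i,j}B_{ij}Q_iQ_j\ge0$. The increments of $\vec Q$ over $[0,T]$ have uniformly bounded second moments. By the symmetry of $B$, for every finite initial state,
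\begin{align*}
\E V(\vec Q(T))-V(\vec Q)
&=-2T\sum_{i,j}Q_iB_{ij}(s_j-\lambda_j)+O(1)\\
&\le-\epsilon T\sum_iQ_i+O(1).
\end{align*}
This is below $-1$ outside a finite set of states. By Foster's criterion the chain observed at multiples of $T$ is positive recurrent, and so is the original chain.
\end{proof}

\section{Proof of Lemma~\ref{lem:leaves}}\label{apx:leaves}
Fix $\gamma'\in(0,\gamma)$. For each $j\in J$ we introduce a copy $(\tilde Q_j,\tilde z_j)$, which begins in state $(0,0)$ and behaves as a node without neighbors. It uses the ticks and completion points of $j$, and it keeps each arrival of $j$ independently with probability $\gamma'/\gamma$. It ignores all points that occur while $z_F>0$.

We claim that $\tilde Q_j\le Q_j$ and $\tilde z_j\le z_j$ at all times. While $z_F>0$, node $j$ is inactive and can only gain packets, and the copy does not move. While $z_F=0$, arrivals and completion points clearly preserve both inequalities. If the copy starts at a tick, then $j$ either starts as well or is already active. If $j$ starts and the copy does not, then $\tilde z_j=0$ before the tick, and so $\tilde Q_j=0$. This proves the claim.

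Consider the clock $u(t)=\int_0^t1[z_F=0]\,ds$. Whether this clock is running is determined by the past. Read on this clock, the points used by the copies are therefore independent Poisson processes with rates $\gamma'$, $\nu_j$ and $1$. (If $u$ stays bounded, we continue these processes independently.) On this clock the copies are thus independent $M/G/1$ queues, in which a service consists of a back-off period and a transmission.

By \eqref{eq:minrate} we have $\gamma'(1+1/\nu_j)<1$. Each copy is thus positive recurrent and is active with stationary probability $\gamma'$. By the ergodic theorem for the $d$ copies jointly, $\tilde z_J\le1$ holds during a fraction $f_d(\gamma')$ of the clock time. Since $u(t)\le t$ and $\tilde z_J\le z_J$, almost surely
\[ \limsup_{t\to\infty}\frac1t\int_0^t1[z_F=0,\ z_J\le1]\,ds\le f_d(\gamma'). \]
By stationarity, each of these time averages has mean $\Pp(z_F=0,z_J\le1)$. The averages are bounded, so this mean is at most $f_d(\gamma')$ by Fatou's lemma. Letting $\gamma'\uparrow\gamma$ completes the proof. \hfill$\square$

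\end{document}
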